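# The minimax rate of parameter estimation in data assimilation with analytic models and stable frozen gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent root-$T$ guarantee for estimating model parameters from filter residuals assumes unbiased forecasts, which nonlinear models generally do not provide. This paper determines the accuracy attainable without that assumption. We consider partially observed analytic models with bounded trajectories and a quantitatively identifiable parameter. A frozen gain is assumed to make the filter contract and to remove the model error from the analysis. The observation errors are Gaussian with known variance $\sigma^2\le1$, and the model errors have size $\tau\le1$ and unknown distribution. With $N$ scalar observations and a logarithmic spin-up, the minimax error is of order
$$\frac{\sigma+\tau}{\sqrt N}+\exp\Big\{-\Theta\Big(\frac1{\sigma^{2}}+\frac{\log N}{\log(2+\sigma^2\log N)}\Big)\Big\},$$
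with constants independent of the dimension. The parametric rate therefore lasts until $N=\exp\{\Theta(\sigma^{-2})\}$. At a fixed noise level no estimator has a uniform polynomial rate, even for one fixed deterministic, time-dependent model with two variables. The upper bound is attained by shrinking the observations and extrapolating a corrected frozen-gain loss. It gives consistency at every noise level for the forcing of the Lorenz'96 and two-dimensional Navier–Stokes models, for short assimilation steps, enough observed variables and model errors confined to those variables.

**KEYWORDS** Analytic continuation, data assimilation, forecast bias, frozen gain, minimax rate, parameter estimation

## 1 | INTRODUCTION

The parameters of a geophysical model usually have to be inferred from one long, noisy and incomplete record. Ensemble Kalman filters [1] suggest a way to do this: assimilate the record under each candidate value, and keep the value whose forecasts fit best. The basic statistical question is how the error decreases as the record grows.

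Sun, Chen and Qiu [2] made this approach cheaper by freezing the Kalman gains while the parameter varies. They obtained consistency and the parametric rate for nonlinear models without specifying the error distributions. Their theory rests on Assumption S2 of [2], which says that the ensemble forecast at the true parameter is conditionally unbiased. Noise passed through a nonlinear model generally produces bias, and they leave its correction open. This raises the question of whether any estimator can deliver such a guarantee from smoothness, filter stability and identifiability alone.

Existing theory covers neighbouring problems. Maximum likelihood is consistent when the law of the hidden process is specified and suitably ergodic [3, 4]. For dissipative models with known parameters, contraction of the unobserved variables yields accurate state estimates [5, 6, 7]. The same mechanism underlies the deterministic theory of parameter recovery by nudging [8, 9, 10], whose performance on noisy data is compared with that of stochastic filters in [11].

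The closest statistical results concern errors in variables. Butucea and Taupin [12] and Dedecker, Samson and Taupin [13] give upper bounds for scalar regressions and autoregressions. With Gaussian errors they obtain the parametric rate for special regression functions. For functions whose Fourier transform only decays exponentially, the bound in [12] is $\exp(-c\sqrt{\log N})$. That paper asks whether a root-$N$ estimator exists for every regression function. For regression on a function of a noisily measured variable, [14] excludes polynomial rates when the function is not analytic. We know of no matching bounds for analytic, partially observed dynamics.

This paper provides such bounds. The standing conditions are analyticity, contraction of the frozen-gain filter, a bounded trajectory and identifiability. For Gaussian observation errors of known variance, and model errors that the gain removes, we establish the following.

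(i) An explicit estimator is consistent at every noise level, without mixing or stationarity assumptions.

(ii) The minimax rate is the one displayed in the abstract, up to constant factors in front and in the exponent.

(iii) The loss of the parametric rate occurs in individual models. One deterministic time-dependent model has optimal rate $T^{-\Theta(1/\log\log T)}$. One autonomous entire model with independent errors admits no uniform polynomial rate, which answers the uniform version of the question in [12] negatively.

Two constructions drive the proofs. For the upper bound, multiplying the observations by a small number reduces the noise enough to estimate a rescaled noise-free loss, and analytic continuation undoes the rescaling. For the lower bound, chaotic dynamics conceal a small forcing in the high-order moments of the trajectory.

Several tools are borrowed. Cancelling Gaussian error by imaginary noise is due to Stefanski [15]; see also [16]. The continuation follows Barvinok's interpolation method [17], and its conditioning is classical [18]. Moment matching is the lower-bound device of [19, 20, 21].

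Section 2 gives the setting and the assumptions. Section 3 constructs the estimators and states the main theorems. Section 4 verifies the assumptions for two benchmark models, and Section 5 discusses what remains open. All proofs are in the supplementary material (SM) that follows the references.

## 2 | PROBLEM SETTING AND BACKGROUND

The state $X_t\in\mathbb R^p$ and the observation $Y_t\in\mathbb R^q$ satisfy
$$X_t=\mathcal M_t(X_{t-1},\theta^*)+\eta_t\quad(1\le t\le T),\qquad Y_t=H_tX_t+e_t\quad(0\le t\le T).\tag{1}$$
The space $\mathbb R^p$ may be replaced by a real Banach space. The operators $\mathcal M_t$ and the linear maps $H_t$ are known. The parameter $\theta^*$ lies in a compact convex set $\Theta\subset\mathbb R^d$. The initial state and the law of the model errors are unknown, and $\eta_t\equiv0$ is called the perfect model.

The $e_t$ are independent $\mathcal N(0,\sigma^2I_q)$ vectors, independent of the states, and $\sigma$ is known. Any known nonsingular covariance reduces to this form by whitening. We take $T\ge2$ and write $N=qT$.

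Fix nonrandom gains $K_t$. Put $y_t=H_tX_t$ and $z_t=(I-K_tH_t)X_t$, so that $X_t=z_t+K_ty_t$. Define
$$F_t(u,z,\theta)=H_t\mathcal M_t(z+K_{t-1}u,\theta),\qquad G_t(u,z,\theta)=(I-K_tH_t)\mathcal M_t(z+K_{t-1}u,\theta).$$
For an input sequence $u=(u_0,\dots,u_T)$, the frozen-gain filter is
$$\hat z_0=0,\qquad \hat z_t=G_t(u_{t-1},\hat z_{t-1},\theta),\qquad \hat y_t(u,\theta)=F_t(u_{t-1},\hat z_{t-1},\theta).\tag{2}$$
Its analysis state is $\hat z_t+K_tu_t$, and $\hat y_t$ is its forecast of the observation. When $u_t$ is a perturbed observation, this is the recursion for one ensemble member in equation (6) of [2].

We use the first half of the record as spin-up. With $\mathcal T=\{t:T/2<t\le T\}$, the loss is
$$L(u,\theta)=\frac1N\sum_{t\in\mathcal T}\sum_{i=1}^q\{u_{t,i}-\hat y_{t,i}(u,\theta)\}^2.\tag{3}$$
For complex arguments the square in (3) is the ordinary square, not the squared modulus.

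The assumptions involve positive constants $b,r,C_0,\kappa$ and $\alpha<1$, and intervals $I_i=[-b_i,b_i]$ with $b_i\le b$. Let
$$U=\{u\in\mathbb C^q:\operatorname{dist}(u_i,I_i)\le r\text{ for all }i\},\qquad \Theta_r=\{\zeta\in\mathbb C^d:\operatorname{dist}(\zeta,\Theta)\le r\}.$$
Let $\|\cdot\|$ be a norm on the complexified state space, and let $\mathcal Z$ be a subset containing $0$ on which $\|z\|\le C_0q$. The $\ell^1$, Euclidean and maximum norms are $|\cdot|_1$, $|\cdot|$ and $|\cdot|_\infty$.

**(A1) Analyticity.** $F_t$ and $G_t$ extend holomorphically to a neighbourhood of $U\times\mathcal Z\times\Theta_r$. On this set, $|F_t|_\infty\le C_0$ and $G_t\in\mathcal Z$.

**(A2) Stability.** On the same set,
$$|F_t(u,z,\zeta)-F_t(\tilde u,\tilde z,\zeta)|_1\le C_0(|u-\tilde u|_1+\|z-\tilde z\|),$$
$$\|G_t(u,z,\zeta)-G_t(\tilde u,\tilde z,\zeta)\|\le C_0|u-\tilde u|_1+\alpha\|z-\tilde z\|.$$

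**(A3) Trajectory and model error.** Almost surely, $y_t\in\prod_iI_i$ and $z_t\in\mathcal Z$ for $0\le t\le T$. Given the earlier states, $H_t\eta_t$ has mean zero and covariance at most $\tau^2I_q$. Moreover, $\mathbb E\|(I-K_tH_t)\eta_t\|\le\nu q$.

**(A4) Identifiability.** Almost surely, for all $\theta\in\Theta$,
$$\frac1N\sum_{t\in\mathcal T}|\hat y_t(y,\theta)-\hat y_t(y,\theta^*)|^2\ge\kappa|\theta-\theta^*|^2.$$

Contraction in (A2) is required of the filter only, and the model itself may be chaotic. Assumption (A4) is a quantitative counterpart of Assumption S3 in [2]. The number $\nu$ measures the model error that survives the analysis. It vanishes for a perfect model, and also when observed coordinates are inserted directly and the model error is confined to them.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $b,r,C_0,\alpha,\kappa$ and $\Theta$. The following lemma reduces the problem to estimating the noise-free loss.

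**Lemma 1** *Assume (A1)–(A4). Let $\hat L$ be a random function, holomorphic in the interior of $\Theta_r$, with $\mathbb E|\hat L(\zeta)-L(y,\zeta)|\le\epsilon$ for every $\zeta$ there. Any measurable minimizer $\hat\theta$ of $\operatorname{Re}\hat L$ over $\Theta$ satisfies*
$$\mathbb E|\hat\theta-\theta^*|\le C(\epsilon+\epsilon_0),\qquad\text{where }\ \epsilon_0=\tau N^{-1/2}+\nu+\alpha^{T/2}.$$

The usual perturbed observations do not estimate this loss. Consider the fully observed model
$$X_{t,1}=\eta_{t,1},\qquad X_{t,2}=\theta^*+g(X_{t-1,1})+\eta_{t,2},\tag{4}$$
with $g(x)=x^2$ and $K_t=I$. The observation error and its perturbation each add $\sigma^2$ to the mean forecast of $X_{t,2}$. Least squares on the forecast residuals therefore converges to $\theta^*-2\sigma^2$ for every ensemble size.

## 3 | METHODOLOGY

### 3.1 | Corrected objective function

Let $\tilde e$ be an independent copy of the error sequence $e$. Let $\Pi$ be the nearest-point projection onto $U$, applied at every time; it acts coordinate by coordinate. For a complex scale $s$, define
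$$\hat L_s(\theta)=L\big(\Pi\{s(Y+\mathrm i\tilde e)\},\theta\big),\qquad \mathrm i=\sqrt{-1}.\tag{5}$$
One evaluation is one run of (2) in complex arithmetic.

Each coordinate of $e+\mathrm i\tilde e$ is rotation invariant in $\mathbb C$, so it averages out of a holomorphic function. Hence $\hat L_s$ estimates $L(sy,\cdot)$, and its only bias comes from the projection. The *direct estimator* $\hat\theta_{\rm dir}$ minimizes $\operatorname{Re}\hat L_1$ over $\Theta$.

### 3.2 | Shrinkage and extrapolation algorithm

The bias of $\hat L_1$ need not decrease with $N$. For small $|s|$, however, the projection is almost never active. We therefore estimate the analytic function $s\mapsto L(sy,\theta)$ near zero and continue it to $s=1$. Put
$$\Gamma=4b/r,\qquad x_0=(1-e^{-\Gamma})^{1/2},\qquad \varphi(\omega)=-\Gamma^{-1}\log(1-x_0\omega),$$
so that $\varphi(0)=0$ and $\varphi(x_0)=1$.

1. (**Radius and order**) Set
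$$\varrho=\min\Big\{x_0,\ \frac12,\ \frac{b}{2\sigma\sqrt{\log N}}\Big\},\qquad J=1+\Big\lfloor\frac{\log N}{4\log(1/\varrho)}\Big\rfloor.$$
2. (**Nodes and weights**) For $1\le j\le J$, set $\omega_j=\varrho e^{2\pi\mathrm ij/J}$ and $\lambda_j=J^{-1}\sum_{k=0}^{J-1}(x_0/\omega_j)^k$.
3. (**Filter runs**) For a candidate $\theta$, compute $\hat L_{\varphi(\omega_j)}(\theta)$ for each $j$.
4. (**Optimization**) The *extrapolated estimator* $\hat\theta_{\rm ext}$ minimizes $\operatorname{Re}\sum_j\lambda_j\hat L_{\varphi(\omega_j)}(\theta)$ over $\Theta$.

Each candidate requires $J=O(\log N)$ runs, and no gain is recomputed.

### 3.3 | Theoretical properties

**Theorem 2** *Under (A1)–(A4), for every $\sigma>0$,*
$$\mathbb E|\hat\theta_{\rm dir}-\theta^*|\le C\Big\{\frac{\sigma}{\sqrt N}+\sigma e^{-r^2/(16\sigma^2)}+\epsilon_0\Big\},$$
$$\mathbb E|\hat\theta_{\rm ext}-\theta^*|\le C\Big\{\exp\Big(-\frac{c\log N}{\log(2+\sigma^2\log N)}\Big)+\epsilon_0\Big\}.$$

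When $\nu=0$, the extrapolated estimator is thus consistent as $T\to\infty$ at every noise level. The main theorem shows that the better of the two bounds is optimal.

A *model* $\mathfrak M$ consists of $(\mathcal M_t,H_t,K_t)$ and the sets in (A1)–(A2). Its minimax risk is
$$\mathcal R(\mathfrak M)=\inf_{\hat\theta}\,\sup\ \mathbb E|\hat\theta-\theta^*|.$$
The infimum is over all estimators, which may be randomized and may depend on $\mathfrak M$. The supremum is over all $\theta^*$, $X_0$ and model error laws satisfying (A3)–(A4) with $\nu=0$. Let $\mathcal R^*$ be the supremum of $\mathcal R(\mathfrak M)$ over models with $q$ observed variables and constants
$$\Theta=[-1,1],\qquad b=r=1,\qquad C_0=12,\qquad\alpha=\kappa=1/2.\tag{6}$$

**Theorem 3** *Let*
$$\Lambda=\frac1{\sigma^2}+\frac{\log N}{\log(2+\sigma^2\log N)}.$$
*There are absolute constants $c,C>0$ such that, for all $q\ge1$, $0<\sigma\le1$, $0\le\tau\le1$ and $T\ge4\log_2(2q/\sigma)$,*
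$$c\Big(\frac{\sigma+\tau}{\sqrt N}+e^{-C\Lambda}\Big)\le\mathcal R^*\le C\Big(\frac{\sigma+\tau}{\sqrt N}+e^{-c\Lambda}\Big).$$

The choice (6) only makes the lower bound definite, since Theorem 2 allows arbitrary constants. The behaviour is governed by $\sigma^2\log N$. While this number is below a small constant, $\mathcal R^*$ is of order $(\sigma+\tau)/\sqrt N$. As it tends to infinity, $\mathcal R^*=N^{-o(1)}$. Both statements include the perfect model.

The hardest model in Theorem 3 depends on $N$. The next theorem removes this dependence.

**Theorem 4** *(a) There is one perfect, time-dependent model $\mathfrak M$ with $p=2$, $q=1$ and the constants (6), in which each $\mathcal M_t$ is a polynomial and $\theta$ is an additive forcing, with the following property. For every $\sigma>0$ there are $c,C>0$, depending on $\sigma$, such that for $\tau=0$ and all $T\ge16$,*
$$c\,T^{-C/\log\log T}\le\mathcal R(\mathfrak M)\le C\,T^{-c/\log\log T}.$$

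*(b) There is an entire function $g$ such that, in the fully observed autonomous model (4), for all $\sigma,\gamma>0$,*
$$\limsup_{T\to\infty}\ T^\gamma\inf_{\hat\theta}\sup\mathbb E|\hat\theta-\theta^*|=\infty.$$
*The supremum is over $|\theta^*|\le1/2$ and stationary solutions driven by i.i.d. errors. The two error components are independent and centred, have variances $1/4$ and $1/48$, and have densities bounded by $3$ and supported in $[-1,1]$ and $[-2/5,2/5]$.*

The model in (b) satisfies (A1)–(A4) with $K_t=I$, and both of its error covariances are known. Smoothness, stability and identifiability therefore cannot replace Assumption S2 in a uniform root-$T$ guarantee, whichever estimator is used. The pairs $(Y_{t-1,1},Y_{t,2})$ also form an i.i.d. errors-in-variables sample with regression function $\theta+g$, which gives the connection with [12].

For long records, Gaussian errors are the least favourable in a wide class, up to the constant in the exponent.

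**Theorem 5** *Assume (A1)–(A4) and $N\ge16$. Replace Gaussianity by the condition that the $e_{t,i}$ are i.i.d. with a known law satisfying $\mathbb P(|e_{t,i}|>x)\le2e^{-x/\sigma}$. Then there is an estimator with*
$$\mathbb E|\hat\theta-\theta^*|\le C\big(N^{-c/\log\log N}+\epsilon_0\big),$$
*where $c$ and $C$ may also depend on $\sigma$.*

**Remark** The term $\nu$ cannot be dropped when the model error law is unknown. Observe the first two coordinates of
$$X_t=(\eta_{t,1},\ \theta+X_{t-1,1}X_{t-1,3},\ \eta_{t,3}),$$
where $\eta_{t,1}$ is a random sign. The two stationary systems with $\eta_{t,3}=\pm\nu\eta_{t,1}$ and $\theta=\mp\nu$ produce identically distributed data.

**Remark** In [2] the gains come from a preliminary pass through the data. Gaussian data splitting [22] accommodates this. With a further independent copy $e^\circ$ of $e$, compute the gains causally from $Y+e^\circ$ and the estimator from $Y-e^\circ$. The two error sequences are independent. The proof of Theorem 2 then applies, with variance $2\sigma^2$ and with the first pass included in the conditioning, provided (A1)–(A4) hold almost surely for those gains.

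## 4 | APPLICATIONS TO BENCHMARK MODELS

In both examples, $K_t$ inserts the observed coordinates into the state and leaves the others unchanged. The model errors are those allowed by (A3).

### 4.1 | The Lorenz'96 model

Consider
$$\dot x_i=(x_{i+1}-x_{i-2})x_{i-1}-x_i+\theta$$
with cyclic indices and $p$ divisible by five. Every fifth coordinate is unobserved, giving the ratio $q=0.8p$ used in [2]. Let $\mathcal M_t$ be the flow over time $h$, or one classical Runge–Kutta step of length $h$.

**Proposition 6** *Suppose $|X_t|_\infty\le b$ for $0\le t\le T$. There is $h_0>0$, depending only on $b$ and $\Theta$, such that for each $0<h\le h_0$, Assumptions (A1), (A2), (A4) and the inclusions in (A3) hold with constants independent of $p$ and $T$.*

For the perfect model, the direct estimator therefore has error at most
$$C\{\sigma(qT)^{-1/2}+\sigma e^{-c/\sigma^2}+\alpha^{T/2}\}$$
in every dimension. The extrapolated estimator is consistent for every $\sigma$. For fixed $p$, every trajectory of the exact flow is bounded by the energy inequality, so some $b$ always exists.

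### 4.2 | The Navier–Stokes equations

Let $\phi_i$ be the $L^2$-orthonormal eigenfunctions of the Stokes operator $\mathsf A$ on mean-zero fields on the two-dimensional torus. Their eigenvalues are $1=\mu_1\le\mu_2\le\cdots$. Consider
$$\dot v+\mu\mathsf Av+\mathsf B(v,v)=\sum_{k=1}^d\theta_k\phi_k,$$
where $\mathsf B$ is the projected advection term and the viscosity $\mu>0$ is known. Let $\mathcal M_t$ be the flow over time $h$, and observe the first $q$ coefficients of $v$.

**Proposition 7** *Suppose $\|X_t\|_{H^3}\le b$ for $0\le t\le T$. For every sufficiently small $h$, and then every sufficiently large $q$, Assumptions (A1), (A2), (A4) and the inclusions in (A3) hold. The thresholds and constants do not depend on $T$ or $\sigma$.*

The global attractor is bounded in $H^3$. Thus a fixed number of noisy modes determines the forcing consistently along every trajectory on the attractor.

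## 5 | CONCLUSION AND DISCUSSION

For analytic models with a stable frozen gain that removes the model error, forecast bias can be corrected without losing the parametric rate for records of size up to $\exp\{\Theta(\sigma^{-2})\}$. For longer records the worst-case obstruction lies in the data, so no other debiasing step can remove it. Consistency survives, at the rate $N^{-\Theta(1/\log\log N)}$.

The results have several limits. The constants in the two exponents are not matched, and the extrapolation constant is small when $b/r$ is large. The lower bounds use constructed models and are not claimed for the examples of Section 4. Stability is verified for direct insertion, not for ensemble Kalman gains. The observation error law must be known. Model error of full rank, as in the Lorenz'96 experiments of [2], leaves the term $\nu$ in the bounds. Whether a fixed model that is both autonomous and perfect can satisfy (A1)–(A4) and have no polynomial rate remains open.

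## SUPPLEMENTARY MATERIAL

### SM.1 | Proof of Lemma 1

Run (2) with input $y$ and parameter $\theta^*$. By (A2),
$$\|z_t-\hat z_t\|\le\alpha\|z_{t-1}-\hat z_{t-1}\|+\|(I-K_tH_t)\eta_t\|.$$
Hence $y_t-\hat y_t(y,\theta^*)=H_t\eta_t+\rho_t$, where $\mathbb E|\rho_t|_1\le Cq(\alpha^{T/2}+\nu)$ for $t\in\mathcal T$. Define the holomorphic function
$$\Delta(\zeta)=\hat L(\zeta)-L(y,\zeta)-\frac2N\sum_{t\in\mathcal T}(H_t\eta_t+\rho_t)^\top\hat y_t(y,\zeta).$$

The vector $\hat y_t(y,\zeta)$ depends only on states before time $t$, and its entries are bounded by $C_0$. The terms containing $H_t\eta_t$ are thus martingale differences, and their normalized sum has second moment at most $4C_0^2\tau^2/N$. It follows that $\mathbb E|\Delta(\zeta)|\le C(\epsilon+\epsilon_0)$ for every $\zeta$. Cauchy's estimate and the mean value property give
$$\mathbb E\sup_\Theta|\nabla\Delta|\le C\,\mathbb E\int_{\Theta_r}|\Delta|\le C(\epsilon+\epsilon_0).$$

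For real $\theta$, expanding the squares in (3) gives
$$\hat L(\theta)-\hat L(\theta^*)=\frac1N\sum_{t\in\mathcal T}|\hat y_t(y,\theta)-\hat y_t(y,\theta^*)|^2+\Delta(\theta)-\Delta(\theta^*).$$
At $\hat\theta$ the real part of the left side is nonpositive. By (A4) and the convexity of $\Theta$,
$$\kappa|\hat\theta-\theta^*|^2\le|\hat\theta-\theta^*|\sup_\Theta|\nabla\Delta|.\qquad\blacksquare$$

### SM.2 | Proof of Theorem 2

*Step 1: dependence on the input.* By (A1), $L$ is holomorphic near $U^{T+1}\times\Theta_r$, and on this set each residual in (3) is bounded by $b+r+C_0$. For two inputs $u$ and $\tilde u$, summing (A2) over time bounds $\sum_t\|\hat z_t(u)-\hat z_t(\tilde u)\|$ by $C_0(1-\alpha)^{-1}\sum_t|u_t-\tilde u_t|_1$. Therefore
$$|L(u,\zeta)|\le C,\qquad |L(u,\zeta)-L(\tilde u,\zeta)|\le\frac CN\sum_{t=0}^T|u_t-\tilde u_t|_1.\tag{7}$$

*Step 2: error at one scale.* Let $s\ne0$ satisfy $\operatorname{dist}(s,[0,1])\le r/(2b)$. Then each $sy_{t,i}$ is within $r/2$ of $I_i$. We claim that
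$$\mathbb E|\hat L_s(\zeta)-L(sy,\zeta)|\le C|s|\sigma\big\{N^{-1/2}+e^{-r^2/(16|s|^2\sigma^2)}\big\}.\tag{8}$$

Condition on the states. Put $w=s(e+\mathrm i\tilde e)$ and $\Phi(w)=L(\Pi(sy+w),\zeta)$. The array $w$ has at most $2N$ independent, rotation-invariant coordinates, with
$$\mathbb E|w_{t,i}|^2=2|s|^2\sigma^2,\qquad\mathbb P(|w_{t,i}|>r/2)=e^{-r^2/(8|s|^2\sigma^2)}.$$
By (7), $\Phi$ is $C/N$-Lipschitz in each coordinate. The Efron–Stein inequality bounds a variance by half the sum of the mean squared changes caused by resampling one coordinate. Here it gives $\mathbb E|\Phi-\mathbb E\Phi|^2\le C|s|^2\sigma^2/N$.

Let $w^\circ_{t,i}=w_{t,i}\mathbf 1\{|w_{t,i}|\le r/2\}$. These variables remain independent and rotation invariant, and $\Pi$ fixes $sy+w^\circ$. The mean value property, applied to one coordinate at a time, gives $\mathbb E\Phi(w^\circ)=L(sy,\zeta)$. By (7) and the Cauchy–Schwarz inequality,
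$$|\mathbb E\Phi(w)-\mathbb E\Phi(w^\circ)|\le C\,\mathbb E|w_{0,1}-w_{0,1}^\circ|\le C|s|\sigma e^{-r^2/(16|s|^2\sigma^2)}.$$
This proves (8). Taking $s=1$ and applying Lemma 1 gives the first assertion.

*Step 3: extrapolation.* For $|\omega|<1$,
$$|\operatorname{Im}\varphi(\omega)|\le\frac\pi{2\Gamma},\qquad-\frac{\log2}\Gamma\le\operatorname{Re}\varphi(\omega)\le1+\frac{\log2}\Gamma.$$
So $\operatorname{dist}(\varphi(\omega),[0,1])<2/\Gamma=r/(2b)$. The function
$$f(\omega)=L(\varphi(\omega)y,\zeta)=\sum_{k\ge0}c_k\omega^k$$
is therefore holomorphic and bounded on the unit disc, and $|c_k|\le C$. Orthogonality of the roots of unity gives
$$\sum_j\lambda_jf(\omega_j)=\sum_{k<J}\sum_{l\ge0}c_{k+lJ}\,x_0^k\varrho^{lJ}.$$
Since $\varrho\le x_0$, this differs from $f(x_0)=L(y,\zeta)$ by at most $C\sum_{k\ge J}x_0^k$. Also,
$$\sum_j|\lambda_j|\le\sum_{k<J}\varrho^{-k}\le2N^{1/4}.$$
Consequently
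$$\mathbb E\Big|\sum_j\lambda_j\hat L_{\varphi(\omega_j)}(\zeta)-L(y,\zeta)\Big|\le Cx_0^J+2N^{1/4}\max_j\mathbb E|\hat L_{\varphi(\omega_j)}(\zeta)-f(\omega_j)|.\tag{9}$$

As $\varrho\le1/2$, we have $|\varphi(\omega_j)|\le\varrho r/(2b)\le r/(4\sigma\sqrt{\log N})$. By (8), the last term in (9) is at most $CN^{-1/4}$. Finally, $\log(1/\varrho)\le C\log(2+\sigma^2\log N)$. Both $x_0^J$ and $N^{-1/4}$ are thus bounded by $\exp\{-c\log N/\log(2+\sigma^2\log N)\}$, and Lemma 1 applies. $\blacksquare$

### SM.3 | Proof of Theorem 3

*Upper bound.* The condition on $T$ gives $2^{-T/2}\le C\sigma/\sqrt N$. If $\sigma^2\log N\le1$, then $\Lambda\le C\sigma^{-2}$, and we use $\hat\theta_{\rm dir}$. Otherwise $\Lambda\le C\log N/\log(2+\sigma^2\log N)$, and we use $\hat\theta_{\rm ext}$.

*Two tools.* Let $\mathbb P$ and $\tilde{\mathbb P}$ be data laws under $\theta$ and $\tilde\theta$, possibly averaged over initial states. Integrating the triangle inequality against their common part gives Le Cam's bound
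$$\max\{\mathbb E|\hat\theta-\theta|,\ \tilde{\mathbb E}|\hat\theta-\tilde\theta|\}\ge\tfrac12|\theta-\tilde\theta|\{1-\mathrm{TV}(\mathbb P,\tilde{\mathbb P})\}.\tag{10}$$

The second tool is a moment comparison as in [20, 21]. Let two laws $\pi,\tilde\pi$ on $\{|x|^2\le2\}$, in any dimension, have the same moments of order less than $D$. Then their convolutions with $\mathcal N(0,\sigma^2I)$ are within total variation distance
$$\delta(D)=\{2e/(\sigma^2D)\}^{D/2}.\tag{11}$$
To prove this, put $\beta=2/\sigma^2$ and assume $D\ge\beta$, since otherwise $\delta(D)>1$. If $f,\tilde f$ are the convolved densities and $f_0$ is the Gaussian density, then
$$4\,\mathrm{TV}^2\le\int\frac{(f-\tilde f)^2}{f_0}=\iint e^{x^\top\tilde x/\sigma^2}\,d(\pi-\tilde\pi)(x)\,d(\pi-\tilde\pi)(\tilde x)\le4\sum_{k\ge D}\frac{\beta^k}{k!}\le4\Big(\frac{e\beta}D\Big)^D.$$

*The parametric term.* Take the fully observed model $X_{t,i}=\theta+\eta_{t,i}$, with $X_0=0$ and $|\theta|\le1/2$. Let the errors be i.i.d. with density $(2/\tau)\cos^2(\pi x/\tau)$ on $|x|\le\tau/2$, or zero if $\tau=0$. All assumptions hold with (6).

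Convolution does not increase Fisher information, so one observation has information at most $\mathcal I=\min(\sigma^{-2},4\pi^2\tau^{-2})$. The squared Hellinger distance between the data laws at $0$ and $\theta$ is at most $N\mathcal I\theta^2/4$. Taking $\theta=c(\sigma+\tau)/\sqrt N$ in (10) gives the first term.

*A perfect model that conceals its forcing.* Let $P_D$ be the Chebyshev polynomial, defined by $P_D(\cos x)=\cos Dx$. Its recurrence gives $|P_D(v)|\le(2|v|+1)^D$. By Cauchy's estimate, $|P_D|$ and $|P_D'|$ are at most $7^D$ on $|v|\le2$. Put
$$\ell=3D+3,\qquad a=\frac3{4^\ell-1},\qquad g_D=2aP_D.$$
Then $|2^\ell g_D|$ and $|2^\ell g_D'|$ are at most one on $|v|\le2$.

The state is $(y,z)$, of which $y$ is observed and inserted directly. A *block of degree $D$* consists of the following $\ell$ steps:
$$\begin{aligned}k=1:&\quad(y,z)\mapsto\big(\theta+g_D(y),\ 2^\ell g_D(y)\big),\\ 2\le k\le\ell:&\quad(y,z)\mapsto\big(4y+\theta+2^{k-2-\ell}z,\ z/2\big).\end{aligned}$$
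Concatenate blocks of degrees $D_1,D_2,\dots$, with corresponding constants $a_1,a_2,\dots$. With $\mathcal Z$ the unit disc in the hidden coordinate, (A1) and (A2) hold with (6). The filter variable $\hat z_t$ does not depend on $\theta$, so $\hat y_t(y,\theta)-\hat y_t(y,\theta^*)=\theta-\theta^*$ and (A4) holds. The same is true of $q$ uncoupled copies, with the $\ell^1$ norm and the unit polydisc.

Suppose a block starts with $y=\xi$. At each step $k\ge2$, the term $2^{k-2-\ell}z$ equals $g_D(\xi)$. After step $k$, therefore,
$$y=\frac{4^k-1}3\{\theta+g_D(\xi)\}=v_k\xi^+,\qquad v_k=\frac{4^k-1}{4^\ell-1},\qquad\xi^+=\frac\theta a+2P_D(\xi).\tag{12}$$
Here $0<v_k\le1$, $v_\ell=1$ and $\sum_kv_k^2\le16/15$.

Let $m\le T$ blocks cover the record. Write $\xi_0=y_0$, and let $\xi_j$ be the value of $y$ at the end of block $j$. We may give the estimator all of the last block. By (12), the data are then
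$$V_0=\xi_0+e_0,\qquad V_j=v^{(j)}\xi_j+\text{Gaussian noise}\quad(1\le j\le m),$$
with known vectors $v^{(j)}$.

*The distribution of the initial state.* Let $|\theta|\le\min_{j\le m+1}a_j$. Set $\xi_{m+1}=0$ and proceed backwards. Given $\xi_j\in[-1,1]$, put
$$\psi_j=\arccos\frac{\xi_j-\theta/a_j}2,\qquad\xi_{j-1}=\cos\frac{\psi_j+2\pi n_j}{D_j},$$
where the $n_j$ are independent and uniform on $\{0,\dots,D_j-1\}$. The deterministic trajectory from $(\xi_0,0)$ passes through these $\xi_j$ and satisfies (A3) with $\tau=\nu=0$.

An average over $D$ equally spaced angles integrates every trigonometric polynomial of degree less than $D$ exactly. Hence, given all later variables, the moments of $\xi_{j-1}$ of order less than $D_j$ are those of the arcsine law. This holds for every such $\theta$.

Replace $V_0,V_1,\dots,V_m$, in this order, by independent vectors of the same form with $\xi_j$ drawn from the arcsine law. When replacing $V_j$, condition on all later variables. By (11), that replacement changes the law by at most $\delta(D_{j+1})$. The final law $\mathbb Q$ does not depend on $\theta$, and
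$$\mathrm{TV}(\mathbb P_\theta,\mathbb Q)\le\sum_{j=1}^{m+1}\delta(D_j).\tag{13}$$

*Choice of degree.* Take $q$ independent copies, all with $D_j=D=\lceil C_1\Lambda\rceil$. Put $x=\sigma^2\log N$. Since $\sigma^2\Lambda=1+x/\log(2+x)\ge c\sqrt{2+x}$, a large absolute $C_1$ gives
$$\delta(D)\le(2+x)^{-D/4}\le N^{-C_1/4}\le1/(8N).$$
By (13), the data laws at $\theta=0$ and $\theta=a$ are both within $2N\delta(D)\le1/4$ of one law. By (10), $\mathcal R^*\ge a/4\ge e^{-C\Lambda}$, where we used $\Lambda\ge1$. The larger of the two lower bounds is at least half their sum. $\blacksquare$

### SM.4 | Proof of Theorem 4

*(a)* Use one copy of the block model, with
$$D_j=\lceil10\log(j+2)/\log\log(j+20)\rceil.$$
The upper bound is Theorem 2. For the lower bound, compare $\theta=0$ with
$$\theta=\min_{j\le m+1}a_j\ge T^{-C/\log\log T}.$$

Since $D_j\log D_j\sim10\log j$, the series $\sum_j\delta(D_j)$ converges for every $\sigma$. Choose $j_0=j_0(\sigma)$ with $\sum_{j>j_0}\delta(D_j)\le1/4$. The argument for (13) shows that the two laws of $(V_j)_{j\ge j_0}$ are within distance $1/2$.

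The earlier blocks contain a bounded number of observations, all with means in $[-1,1]$. Given the trajectory and the later data, their density is at least some $c_1(\sigma)>0$ on the unit cube. The two full data laws thus have a common part of mass at least $c_1/2$. Now apply (10).

*(b)* Let $D_1=4$ and $D_k=m_kD_{k-1}$, where $m_k$ is an odd integer with $\log m_k\ge k^2D_{k-1}$. Put
$$g=\sum_{k\ge1}a_kP_{D_k},\qquad a_k=e^{-kD_k}.$$
The bound $|P_D(v)|\le(2|v|+1)^D$ shows that $g$ is entire. On $[-1,1]$ we have $|g|\le1/20$.

Fix a large $k$. Under the hypothesis labelled $\pm$, let $\eta_{t,1}$ have the law of $\xi=\cos\chi$, where $\chi$ has density
$$\pi^{-1}\sin^2\chi\,(1\pm\cos D_k\chi)\quad\text{on }[0,2\pi).$$
Then $\xi$ has mean zero, variance $1/4$ and density at most $4/\pi$. The angle $\psi_\pm=D_k\chi\bmod2\pi$ has density $(1\pm\cos\psi)/(2\pi)$. Given $\psi_\pm$, the angle $\chi$ takes $D_k$ equally spaced values, with probabilities $2\sin^2\chi/D_k$.

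Write $g(\xi)=g_0(\xi)+g_1(\psi_\pm)$, where
$$g_0=\sum_{l<k}a_lP_{D_l},\qquad g_1(\psi)=\sum_{l\ge k}a_l\cos(D_l\psi/D_k).$$
We have $\mathbb Eg_1(\psi_\pm)=\pm a_k/2$. Since the ratios $D_l/D_k$ are odd, $g_1(\psi_-)$ has the law of $-g_1(\psi_+)$.

Take $\theta_\pm=\mp a_k/2$, and let $\eta_{t,2}$ have the law of $g_1(\psi_\mp)\pm a_k/2+W$. Here $W$ is an independent centred uniform variable whose width makes the total variance $1/48$. The width is the same under both hypotheses, and both error laws are in the stated class. Under either hypothesis,
$$(X_{t-1,1},X_{t,2})\overset{d}{=}\big(\xi,\ g_0(\xi)+g_1(\psi_+)+g_1(\psi_-)+W\big),$$
with $\psi_+,\psi_-,W$ independent. Only the conditional law of $\xi$ differs.

A monomial in $(\xi,g_0(\xi))$ of order less than $m_k$ is a trigonometric polynomial in $\chi$ of degree at most $D_k-4$. Its conditional mean therefore equals its mean under the density $\pi^{-1}\sin^2\chi$. By (11), applied conditionally, the two laws of $(Y_{t-1,1},Y_{t,2})$ are within $\delta(m_k)$ of a common law.

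The record is a function of $T+2$ independent such pairs. Take $T_k=\lfloor1/\{4\delta(m_k)\}\rfloor-2$. By (10), the risk at $T_k$ is at least $a_k/4$. For large $k$,
$$\log T_k\ge\tfrac14m_k\log m_k\ge\tfrac14k^2D_k.$$
Hence $a_k\ge T_k^{-4/k}$, which proves the claim. $\blacksquare$

### SM.5 | Proof of Theorem 5

We replace (5) by an extrapolation in the number of added errors, following the idea of [23, 24]. Let $m=1+\lfloor\frac18\log_2N\rfloor$. Put $e^{(1)}=e$, and simulate independent copies $e^{(2)},\dots,e^{(m)}$. Define
$$\hat L_s(\zeta)=\sum_{k=1}^m(-1)^{k-1}\binom mkL\big(\Pi\{s(Y+e^{(2)}+\dots+e^{(k)})\},\zeta\big).$$
Use the algorithm of Section 3.2 with $\varrho=\min\{x_0,1/2,b/(17m\beta)\}$, where $\beta=4\sigma\log N$. Every scale $s=\varphi(\omega_j)$ then satisfies $17m|s|\beta\le r/2$.

Condition on the states, and for $a\in\mathbb C^m$ put
$$f(a)=L\Big(\Pi\Big\{sy+s\sum_ka_ke^{(k)}\Big\},\zeta\Big).$$
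By exchangeability,
$$L(sy,\zeta)-\mathbb E\hat L_s(\zeta)=\mathbb E\sum_{a\in\{0,1\}^m}(-1)^{a_1+\dots+a_m}f(a).$$

Outside an event of probability at most $CN^{-2}$, every coordinate of every $e^{(k)}$ is at most $\beta$ in absolute value. Then $f$ is holomorphic and bounded by $C$ on $\{|a|_\infty\le17\}$. The alternating sum equals $\pm\int_{[0,1]^m}\partial_1\cdots\partial_mf$, so Cauchy's estimate bounds it by $C16^{-m}\le CN^{-1/2}$. The exceptional event contributes at most $C2^mN^{-2}$.

By (7) and the Efron–Stein inequality, the standard deviation of $\hat L_s(\zeta)$ is at most
$$C2^m|s|\sigma\sqrt{m/N}\le CN^{-3/8}.$$
The right side of (9) is therefore at most $C(x_0^J+N^{-1/8})$. Since $\log(1/\varrho)\le C\log\log N$, Lemma 1 gives the result. $\blacksquare$

### SM.6 | Proof of Proposition 6

Take $r=1$, $b_i=b$ and $\|\cdot\|=|\cdot|_1$. Let $\mathcal Z$ consist of the complex vectors supported on the unobserved sites with $|z|_\infty\le\rho$, where
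$$\rho=2(b+1)^2+\max_{\Theta_1}|\zeta|+1.$$

Let $f$ be the vector field. Its Jacobian is affine in $x$ and has at most four nonzero entries in each row and column. Its $\ell^1$ and $\ell^\infty$ operator norms are thus bounded on $\ell^\infty$ balls, and it is Lipschitz from $\ell^\infty$ to these norms, uniformly in $p$.

For small $h$, the operator $\mathcal M$ is holomorphic near $\{|x|_\infty\le\rho\}\times\Theta_1$, and
$$\mathcal M(x,\zeta)=x+hf(x,\zeta)+h^2R(x,\zeta).$$
Here $|R|_\infty$, $|\partial_\zeta R|_\infty$ and both operator norms of $\partial_xR$ are at most some $C_2=C_2(b,\Theta)$. For the flow this follows from Picard iteration and the variational equation. For the Runge–Kutta step it follows by differentiating the four stages.

At an unobserved site $j$, the sites $j-2$, $j-1$ and $j+1$ are observed. Thus
$$G_{t,j}=(1-h)z_j+h\{(u_{j+1}-u_{j-2})u_{j-1}+\zeta\}+h^2R_j.$$
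For small $h$, its modulus is at most $\rho-h+C_2h^2\le\rho$, and both operator norms of $\partial_zG_t$ are at most $1-h/2$. The remaining bounds in (A1)–(A2) follow from the expansion, and we may take $\alpha=1-h/2$. The inclusions in (A3) hold because $b\le\rho$.

Differentiating (2) gives $|\partial_\theta\hat z_t|_\infty\le(h+C_2h^2)/(h/2)\le4$. Label the unobserved sites by multiples of five. For $i\equiv3\pmod5$, the component $f_i$ involves only observed sites, so
$$\partial_\theta\hat y_{t,i}\ge h-5C_2h^2\ge h/2.$$
There are $q/4$ such sites and $|\mathcal T|\ge T/2$. Hence (A4) holds with $\kappa=h^2/32$. $\blacksquare$

### SM.7 | Proof of Proposition 7

Use the $H^1$ norm and put $b_i=b\mu_i^{-3/2}$. Since $\mu_i$ is of order $i$, the box $\prod_iI_i$ lies in an $H^1$ ball whose radius $b'$ does not depend on $q$. Choose $r=r(q)\le1$ so that $U$ lies in the ball of radius $b'+1$. Let $\mathcal Z$ be the complex ball of radius $b$ in the span of the unobserved modes. The inclusions in (A3) then hold. Put $\rho=b'+b+1$.

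The map $\mathsf B:H^1\times H^1\to H^{-1/2}$ is bounded. The semigroup $e^{-\mu t\mathsf A}$ maps $H^{-1/2}$ to $H^1$ with norm $O(t^{-3/4})$, and to $H^{5/4}$ with norm $O(t^{-7/8})$.

For small $h$, Picard iteration of the mild equation therefore converges uniformly on $\{\|x\|<\rho+2\}\times\Theta_2$. The solution $v(t)$, $t\le h$, is holomorphic in $(x,\zeta)$ and bounded in $H^1$. The differentiated mild equation gives $\|\partial_\zeta v(t)\|\le Ct$. The second smoothing bound gives $\|v(h)\|_{H^{5/4}}\le C(h)$. None of these bounds depends on $q$.

The unobserved part of $v(h)$ thus has norm at most $\epsilon_q=C(h)\mu_{q+1}^{-1/8}$. By Cauchy's estimate, its derivatives in $x$ and $\zeta$ are $O(\epsilon_q)$ on $\{\|x\|\le\rho\}\times\Theta_1$. For large $q$, (A1) and (A2) follow with $\alpha=1/2$ and $C_0$ depending on $q$. Moreover, $\|\partial_\theta\hat z_t\|=O(\epsilon_q)$ uniformly in $t$.

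For $k\le d$, the $k$-th coefficient of $v(h)$ is
$$e^{-\mu\mu_kh}x_k+\int_0^he^{-\mu\mu_k(h-t)}\{\zeta_k-\langle\mathsf B(v(t),v(t)),\phi_k\rangle\}\,dt.$$
The first $d$ components of $\hat y_t(y,\theta)$ therefore have $\theta$-Jacobian $hI_d+O(h^2)+O(\epsilon_q)$. Choose $h$ small, and then $q$ large, so that this matrix is within $h/2$ of $hI_d$. Since $\Theta$ is convex,
$$|\hat y_t(y,\theta)-\hat y_t(y,\theta^*)|\ge\tfrac12h|\theta-\theta^*|.$$
Thus (A4) holds with $\kappa=h^2/(8q)$. $\blacksquare$
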